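# The Factor 2 of Nash Bargaining Is Optimal for Continuous, Pareto-Optimal Mechanisms in One-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the Nash-bargaining-based mechanism of Hosseini and Vazirani for one-sided matching markets with linear utilities can be improved. The mechanism is Pareto optimal, symmetric and continuous, and it is known to be envy-free and incentive compatible up to a factor of 2. We prove three matching lower bounds.

First, for every $\epsilon>0$ and all sufficiently large markets, no Pareto-optimal mechanism whose utilities depend continuously on the reports is $(2-\epsilon)$-envy-free. Second, if such a mechanism is also symmetric, then with $n\ge 10^4$ agents both its envy ratio and its incentive ratio are at least $2-11/\sqrt n$. Third, with no continuity assumption, it is PPAD-complete to find a Pareto-optimal, $(2-\epsilon)$-envy-free allocation that gives nearly equal utilities to agents whose reports agree within a factor $1+2^{-n}$. With $2+\epsilon$ in place of $2-\epsilon$, this problem is solvable in polynomial time for large $n$. Whether a polynomial-time mechanism can beat 2 by giving up both continuity and this form of symmetry remains open.

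**Key words:** matching-based market design, Nash bargaining, Hylland–Zeckhauser mechanism, envy-freeness, incentive ratio, PPAD.

## 1. Introduction

In a one-sided matching market, $n$ agents report cardinal utilities for $n$ goods, and a mechanism returns a lottery over perfect matchings. The pricing mechanism of Hylland and Zeckhauser (1979), abbreviated HZ, is Pareto optimal and envy-free. Its equilibria, however, are PPAD-complete to approximate (Vazirani and Yannakakis 2021, Chen et al. 2022).

Hosseini and Vazirani (2022) proposed to replace pricing by Nash bargaining, that is, to maximize the product of the agents' utilities. This is a convex program, and they solve it for thousands of agents. Their mechanism keeps Pareto optimality and symmetry but loses envy-freeness.

Tröbst and Vazirani (2024) quantified the loss. No agent prefers another's lottery by a factor above 2, and no agent gains a factor above 2 by lying. They also proved that finding an exactly envy-free, Pareto-optimal lottery is PPAD-complete. This leaves a wide gap: a tractable, well-behaved mechanism might have factor 1.01, and it would then be the better replacement for HZ.

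We show that the factor 2 is forced. It is the best possible for every Pareto-optimal mechanism that is continuous. Unless PPAD is tractable, it is also the best possible for every Pareto-optimal mechanism that runs in polynomial time and treats nearly identical agents nearly equally.

### 1.1. A Connection Between Envy and Discontinuity

Consider two large groups of agents. Each group has its own *homes*, worth 1 to its members and 0 to the other group. There are also a few *prizes*, worth a large amount $U$ to everyone. Prizes are so scarce that a typical agent has utility close to 1.

Take the bundle consisting of $1/U$ of a prize, filled up with a home of the second group. It is worth 1 to the first group and almost 2 to the second. If the first group is short of homes and also receives prizes, it collectively holds this bundle. A mechanism can hide the bundle by spreading it over the group. But an arbitrarily small change in one agent's report makes Pareto optimality concentrate the bundle on that agent.

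To beat 2, a continuous and symmetric mechanism must therefore withhold the prizes from a group that is short of homes. Prizes also fill agents' unit demands, so withholding them keeps that group short. The market thus has two self-sustaining outcomes, one favoring each group. Each is forced along a suitable path of markets, and a continuous mechanism cannot choose both.

### 1.2. Ideas Needed Beyond Standard Methods

To obtain PPAD-hardness we use this two-group market as a bit. The difficulty is to connect bits. Reductions for HZ rely on equal budgets, whereas an allocation with envy close to 2 controls budgets only very loosely. Moreover, one bit must change the price of homes in the next by a large factor, while its own output is a price ratio within $1\pm O(\epsilon)$.

We build a price amplifier, called a *relay*, whose analysis does not use budgets. Bounded envy forces certain agents to hold certain goods. Pareto optimality then imposes linear relations among the prices of those goods. A relay works under any fixed bound on envy.

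To remove symmetry from the impossibility theorem, we must stop the mechanism from loading the whole shortage onto a few agents who get no prizes. We let outsiders compete only for the homes of agents who do get prizes. Who these agents are depends on the mechanism's output, and Brouwer's theorem resolves the circularity.

### 1.3. Our Results

Section 3 treats symmetric, Pareto-optimal mechanisms. If such a mechanism is continuous, its envy and incentive ratios are at least $2-O(1/\sqrt n)$. To reach $2-\epsilon$ in large markets, its utilities must jump by a relative amount $\Omega(\epsilon)$ (Theorem 1).

Section 4 develops the relays. Section 5 uses them to show that continuity and Pareto optimality alone force envy ratio $2-o(1)$ (Theorem 2). In particular, in large markets no selection from the HZ equilibria has continuous utilities. Theorems 1 and 2 make no assumption about running time.

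Section 6 drops continuity. It shows that 2 is the exact threshold of tractability for Pareto-optimal allocations that treat nearly identical agents nearly equally, unless PPAD is tractable. Among such mechanisms with bounded envy, the same holds for the incentive ratio (Theorem 3). All proofs are in the Appendix.

### 1.4. Related Results

The closest work is Tröbst and Vazirani (2024). Besides the results above, they show that 2 is tight for Nash bargaining itself. Our envied bundle is modeled on the tight examples for that mechanism, and like them we reason with prices that support a Pareto-optimal allocation. Garg, Tao and Végh (2025) extend the envy bound of 2 to concave utilities.

For HZ, Braverman et al. (2026) reduce the PCP-for-PPAD problem to computing constant-error equilibria, and Liu, Tao and Yan (2026) prove that exact equilibria are FIXP-complete. These results concern price equilibria and do not locate a threshold for envy. Our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022).

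Bogomolnaia et al. (2019) prove that no single-valued, continuous rule for dividing *bads* is efficient and exactly envy-free. Their argument, like that of Section 3, exploits a disconnected set of fair allocations. We obtain such an obstruction for goods under unit demand, and show that it persists up to the optimal factor.

Zhou (1990) proves that no symmetric, Pareto-optimal mechanism for one-sided matching is incentive compatible. Theorem 1 is a tight quantitative version for continuous mechanisms. Nash welfare also has incentive ratio 2 for divisible goods (Chen et al. 2012, Bei et al. 2023). Aziz, Lederer and Vollen (2026) show that this ratio is optimal within several classes of rules for approval-based budget division.

## 2. Preliminaries

### 2.1. The Market and Properties of Mechanisms

We use the linear Fisher model *1LF* of Hosseini and Vazirani. Agent $i$ has utility $u_{ij}\ge0$ for good $j$, and her vector $u_i$ is nonzero. An *allocation* is an $n\times n$ doubly stochastic matrix $x$, and it gives agent $i$ utility $v_i=u_i\cdot x_i$. Agent $i$ *holds* $j$ if $x_{ij}>0$. She *values* $j$ if $u_{ij}>0$; otherwise $j$ is *worthless* to her.

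An allocation is *Pareto optimal* (PO) if no allocation is weakly better for all agents and strictly better for one. It is *$\alpha$-envy-free* ($\alpha$-EF) if $u_i\cdot x_k\le\alpha v_i$ for all $i,k$.

Two agents are *twins* if their utilities for every good agree within a factor $1+2^{-n}$. An allocation is *$\zeta$-symmetric* if $v_k\le(1+\zeta)v_i$ for all twins $i,k$.

A *mechanism* maps each profile $u$ to an allocation $x(u)$, with utilities $v_i(u)$. It is PO, $\alpha$-EF or $\zeta$-symmetric if all its outputs are. We also use the following properties.

1. *Symmetry:* $u_i=u_k$ implies $v_i(u)=v_k(u)$.
2. *Jumps at most $J$:* $\limsup_{u'\to u}|v_i(u')-v_i(u)|\le Jv_i(u)$ for all $u$ and $i$. The mechanism is *continuous* if this holds with $J=0$. The allocation itself need not be continuous.
3. *$\alpha$-incentive compatibility* ($\alpha$-IC): $u_i\cdot x_i(u_i',u_{-i})\le\alpha v_i(u)$ for all $u$, $i$ and $u_i'$.

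The *envy ratio* and *incentive ratio* are the least $\alpha$ for which the mechanism is $\alpha$-EF and $\alpha$-IC, respectively.

To enlarge a market we add *isolated pairs*. Such a pair is an agent who values only one new good, which nobody else values.

### 2.2. The Nash-Bargaining-Based Mechanism

This mechanism returns an allocation maximizing $\sum_i\log v_i$. The factors 2 below are due to Tröbst and Vazirani (2024). We include a short proof because we need all the properties together.

**Proposition 1.** *The Nash-bargaining-based mechanism is PO, symmetric, continuous, 2-EF and 2-IC. It has a polynomial-time approximation that is exactly PO, $(2+2^{-n})$-EF, $(2+2^{1-n})$-IC and $O(2^{-n/2})$-symmetric.*

### 2.3. Supporting Prices

A *blank* is a good that is worthless to everyone. The next lemma is a form of the second welfare theorem.

**Lemma 1.** *Let $x$ be PO in a market with a blank. There are weights $\lambda_i>0$, prices $p_j\ge0$ and numbers $q_i\ge0$ such that*
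$$\lambda_iu_{ij}\le p_j+q_i,\quad\text{with equality if $i$ holds $j$.}\tag{1}$$
*For rational $u$ and $x$ they can be computed in polynomial time. Identical goods have equal prices, and the following hold.*

- **(P1)** *If $i$ holds a good $j$ that is worthless to her, then $p_j=q_i=0$.*
- **(P2)** *If $i$ holds $j$, and $u_{ik}\ge u_{ij}$ with $u_{ik}>0$, then $p_j\le(u_{ij}/u_{ik})p_k$. If moreover $u_{ik}>u_{ij}$, then $p_k>p_j$.*

### 2.4. The Pure-Circuit Problem

An instance has $m$ nodes and a set of gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

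Finding a solution is PPAD-complete (Deligkas et al. 2022, Theorem 2.1).

## 3. Symmetric Mechanisms

**Theorem 1.** *Let $n\ge10^4$. Every symmetric, PO mechanism for $n$ agents with jumps at most $J$ has envy ratio and incentive ratio at least*
$$2-160J-11/\sqrt n .$$

The proof uses the market of Section 1.1. Put $N=\lfloor n/2\rfloor$, $\eta=20J+1/\sqrt n$ and $U=\eta N$. There are two *sides*, 0 and 1, each with $N$ identical agents. The goods are four prizes, worth $U$ to all these agents, and homes $1,\dots,2N-4$. If $n$ is odd, add an isolated pair.

For a parameter $s\in[N-6,N+2]$, home $j$ is worth
$$b_j(s)=\min\{1,\max\{0,s-j+1\}\}$$
to side 0 and $1-b_j(s)$ to side 1. As $s$ grows, homes pass one at a time from side 1 to side 0.

At $s=N-6$, a mechanism that beats the bound must give side 0 less than one prize. Small jumps propagate this up to $s=N-2$. Starting from $s=N+2$ gives the same conclusion for side 1 at $s=N-2$. This is impossible, since there are four prizes.

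## 4. Markets Built from Cells and Relays

### 4.1. The Construction

Fix $\epsilon\in(0,1)$ and an integer $C\ge2$. From now on $\eta$, $U$ and $N$ have new values. Put $\eta=1/\lceil20/\epsilon\rceil$, $\rho=1+\eta$, and
$$\gamma=\frac{\eta}{3C},\quad V=12C^2,\quad K=\frac{12C}{\gamma},\quad L=\frac{9K}{\eta},\quad H=9KL,$$
$$a=\frac{\gamma}{2H},\quad c=\frac a{25},\quad T=\frac{2HV}{\eta c},\quad D=\frac{9HV}{\gamma}.$$
These constants depend only on $\epsilon$ and $C$. For a market with $m$ cells, define the integers
$$B=\frac{64VD^{2T}m}{\gamma},\quad f=12CB,\quad U=4C(2f+8),\quad N=\frac{Uf}{\eta}.$$
In particular $f\ge100$ and $U\ge\max\{V,1/\eta\}$. Utilities that are not specified below are zero.

**Cells.** A cell $e$ has two sides $\sigma\in\{0,1\}$. Each side has $N$ *residents*, $N+2$ *homes*, and $f$ copies of a *prize* $F_{e,\sigma}$. A resident of side $\sigma$ values $F_{e,\sigma}$ at $\rho U$ and $F_{e,1-\sigma}$ at $U$. She values each home of the cell at most 1; Sections 5 and 6 fix these values.

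**Anchors and guards.** Each prize $F_{e,\sigma}$ has a group $A_{e,\sigma}$ of $BU$ *anchors*, who value it at $U$. For each ordered pair of distinct cells $(e,e')$, one *guard* values $F_{e,0}$ at $U$ and $F_{e',0}$ at $4U/K$.

**Relays.** There are at most $4m$ relays. A relay has a source cell $e$, a side $\sigma$ and a threshold $\theta\in\{1/\rho,1\}$. Put $n_t=D^{2T+1-t}U$. The relay has the following goods.

- For $t=0,\dots,2T$, there are $2n_{t+1}$ copies of a *stage good* $G_t$, which the anchors $A_{e,0}$ value at $V$. We call $G_{2T}$ the *end good*.
- There are $2n_1$ copies of each of two *fillers*, $I^+$ and $I^-$. The anchors $A_{e,\sigma}$ value $I^+$ at $c$, and the anchors $A_{e,1-\sigma}$ value $I^-$ at $c\theta$.

For $t=1,\dots,2T$, the relay has a group $P_t$ of $n_t$ agents. Let $(r_t,I_t)=(2,I^-)$ for odd $t$ and $(r_t,I_t)=(\frac12,I^+)$ for even $t$. Members of $P_t$ have these utilities.

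| Good | $G_{t-1}$ | $G_t$ | $I_t$ | $F_{e,0}$ |
|---|---|---|---|---|
| Utility | $V+a$ | $r_tV+a$ | $a$ | $U/H$ |

**Raiders.** Each side of each cell has at most two *teams*, each of $U$ identical *raiders*. A team values each home of its side at most 1. It is served by one or two relays and values their end goods at most $LV$. Each relay serves one team.

**Blanks.** The relays contain fewer than $32mn_1\le BU$ goods in total, and $BU>2f+4$. So there are more agents than goods, and we add blanks to equalize the numbers. The market has size $O(m^3)$. Adding isolated pairs affects none of the lemmas below.

### 4.2. Price Bounds

Let $x$ be any PO, $C$-EF allocation of such a market, with weights and prices from Lemma 1. Let $\Lambda_e$ be the largest weight of a resident of $e$, and put $\pi_{e,\sigma}=p(F_{e,\sigma})/U$.

**Lemma 2.** *The following hold for all cells $e,e'$ and sides $\sigma$.*

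1. *Among any $N-1$ residents of $e$, one has utility at most $1+3\eta$.*
2. *No agent holds more than $2C/U$ units of the prizes of $e$. The agents who are not residents of $e$ together hold at most $f/2$ units.*
3. *$\Lambda_e/2\le\pi_{e,\sigma}\le2\Lambda_e$.*
4. *An agent who values $F_{e,\sigma}$ at $wU$ has utility at least $w\gamma$.*
5. *$\Lambda_e\le K\Lambda_{e'}$.*

The anchors tie the prices of relay goods to those of prizes.

**Lemma 3.** *If the anchors $A_{e,\sigma}$ value a relay good at $w$, its price is at least $w\pi_{e,\sigma}$, with equality if one of them holds it. No agent holds more than $1/4$ unit of stage goods with source $e$.*

Roughly, each pair of stages adds half the difference of the two filler prices to the price of the stage good. A small difference is therefore amplified. Call a relay *off* if $\pi_{e,\sigma}\le\theta\pi_{e,1-\sigma}$, and *on* if $\pi_{e,\sigma}\ge\rho\theta\pi_{e,1-\sigma}$.

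**Lemma 4.** *The end good of a relay with source $e$ has price at most $2V\Lambda_e$ if the relay is off, and at least $HV\Lambda_e/4$ if it is on.*

A team is *active* if every end good it values belongs to a relay that is on. It is *idle* if it values no home, or if it values at exactly $LV$ the end good of a relay that is off.

**Lemma 5.** *Consider a team in cell $e$.*

1. *If the team is idle, every home of its side that a member holds has price below $\eta\Lambda_e/4$.*
2. *Suppose the team is active, and some resident of $e$ holds at least half a unit of homes that the team values at $1/2$ or more. Then the team holds at least $2f+8$ units of homes that it values.*

The last lemma is stated for side 0 of a cell $e$; side 1 is symmetric. Put $\mu=\min\{\pi_{e,0}/\rho,\ \pi_{e,1}\}$, so that $\mu\ge\Lambda_e/4$.

**Lemma 6.** *Let $i$ be a resident of side 0.*

1. *If she holds a good worth $w\le1$ to her, its price is at most $w\mu$.*
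2. *If $v_i>1$ and she holds a worthless good, then every good worth $w$ to her has price at least $w\mu$.*
3. *Suppose $v_i>1$, and she holds only prizes of $e$ and homes worth at most $2\eta$ to her. Then her bundle is worth at least $2-4\eta$ to any resident of side 1 who values those homes at 1.*

Such a bundle causes envy above $2-\epsilon$, by Lemma 2(1) and
$$\frac{2-4\eta}{1+3\eta}>2-10\eta>2-\epsilon.\tag{2}$$

## 5. Continuous Mechanisms

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is an $n_0$ such that, for $n\ge n_0$, no mechanism for $n$ agents is continuous, PO and $(2-\epsilon)$-EF.*

Take $C=2$ and a single cell, whose index we omit. The homes of side $\sigma$ are one private home $h_i$ for each resident $i$ and two identical *spares*. A resident values her private home and her side's spares at 1, and the other side's spares at $\eta$.

Side $\sigma$ has one team, served by the relay with side $1-\sigma$ and threshold 1. The team values the end good at $LV$, its side's spares at 1, and each private home $h_i$ of its side at $\tau_i\in[0,\frac12]$.

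A parameter $s\in[-1,1]$ tilts the market. For $s\le0$, multiply by $1+s$ the value of team 0 for its end good and the values of team 1 for homes. For $s\ge0$, do the same with the teams exchanged and the factor $1-s$. The profile depends continuously on $(s,\tau)$.

Suppose a mechanism contradicts Theorem 2, and let $v_i(s,\tau)$ be its utilities. Define
$$E_\sigma(s,\tau)=\sum_{i\text{ resident of side }\sigma}(v_i-1)^+,\qquad \psi_i(s,\tau)=\tfrac12\min\{1,\,N(v_i-1)^+\},$$
and put $E^*=Uf/4$. The equation $\tau_i=\psi_i$ says that raiders want $h_i$ exactly when its owner has utility above 1.

**Lemma 7.**

1. *If $E_\sigma(s,\tau)\le E^*+1$, the residents of side $\sigma$ hold less than $f/2$ units of prizes.*
2. *Let $s\le0$, and let $\tau_i=\psi_i(s,\tau)$ for every resident $i$ of side 0. Then $E_0(s,\tau)\ne E^*$. If $s=-1$, then $E_0(s,\tau)<E^*$.*

Part 2 assumes nothing about $\tau$ on side 1. This lets one application of Brouwer's theorem handle both sides at once.

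## 6. Polynomial-Time Mechanisms

**Theorem 3.** *Fix $\epsilon\in(0,1)$, put $\zeta=\epsilon/200$, and consider rational markets with $n\ge\log_2(1/\zeta)$.*

1. *Finding a PO, $\zeta$-symmetric, $(2-\epsilon)$-EF allocation is PPAD-complete.*
2. *Fix any integer $C\ge2$. Unless every problem in PPAD is solvable in polynomial time, no polynomial-time mechanism is PO, $\zeta$-symmetric, $C$-EF and $(2-\epsilon)$-IC.*

We use one cell for each node of a Pure-Circuit instance. The homes of side $\sigma$ are now $N+2$ copies of a single good $M_\sigma$. Teams value their side's homes at 1 and their end goods at $LV$.

Put $\delta=2^{-n}$. Each side has $N-1$ *ordinary* residents, who value $M_\sigma$ at 1 and $M_{1-\sigma}$ at $\eta$. It has one *special* resident, who values these goods at $1/(1+\delta)$ and $(1+\delta)\eta$. All residents of a side are twins.

Let $R_e=\pi_{e,1}/\pi_{e,0}$. Node $e$ gets value 1 if $R_e\ge\rho$, value 0 if $R_e\le1/\rho$, and $\bot$ otherwise. For $\theta\in\{1/\rho,1\}$ we use two relays with source $e$.

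- $\mathrm{up}(e,\theta)$ has side 1 and threshold $\theta$. It is on if $R_e\ge\rho\theta$ and off if $R_e\le\theta$.
- $\mathrm{down}(e,\theta)$ has side 0 and threshold $1/(\rho\theta)$. It is off if $R_e\ge\rho\theta$ and on if $R_e\le\theta$.

The teams of an output cell are served as follows, with a new relay for each occurrence.

| Output cell | Side 0 | Side 1 |
|---|---|---|
| first output of PURIFY$(e)$ | $\mathrm{up}(e,1/\rho)$ | $\mathrm{down}(e,1/\rho)$ |
| second output of PURIFY$(e)$ | $\mathrm{up}(e,1)$ | $\mathrm{down}(e,1)$ |
| output of NOR$(e,e')$ | one team, served by both $\mathrm{down}(e,1)$ and $\mathrm{down}(e',1)$ | two teams, served by $\mathrm{up}(e,1)$ and $\mathrm{up}(e',1)$ respectively |

Call an allocation *exposed* if some special resident's bundle is worth at least $2-4\eta$ to the ordinary residents on the other side of her cell.

**Lemma 8.** *Let $x$ be PO, $C$-EF, $\zeta$-symmetric and not exposed. If side 0 of a cell has an active team and all teams of side 1 are idle, the node has value 1. With the sides exchanged, it has value 0.*

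## 7. Conclusions

Nash bargaining was proposed for matching markets because it can be computed. Our results give a second reason to use it. In large markets, no continuous, Pareto-optimal mechanism has a better constant for worst-case envy, and no symmetric one among them has a better constant for manipulation. The lower bounds use only linear utilities. They therefore also apply to the piecewise-linear one-sided models of Hosseini and Vazirani with zero disagreement utilities.

We have not settled whether some polynomial-time algorithm finds a PO, $(2-\epsilon)$-EF allocation when nothing else is required. Our theorems constrain such an algorithm. It must be discontinuous, and unless PPAD is tractable, it must sometimes give noticeably different utilities to agents whose reports agree to $n$ bits.

## Appendix. Proofs of Statements

### A.1. Proof of Proposition 1

The optimal utility vector is PO, and it is unique by strict concavity. Uniqueness gives symmetry and, by the maximum theorem, continuity. First-order optimality gives the following with $\xi=0$:
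$$\sum_k\frac{u_k\cdot y_k}{u_k\cdot x_k}\le n+\xi\quad\text{for every allocation }y.\tag{3}$$

Consider any mechanism whose outputs satisfy (3). Let $y$ exchange the bundles of $i$ and $k$. Then
$$\frac{u_i\cdot x_k}{v_i}+\frac{u_k\cdot x_i}{v_k}\le2+\xi,$$
so $x$ is $(2+\xi)$-EF. For twins this gives $v_k/v_i+v_i/v_k\le(2+\xi)(1+2^{-n})$. Hence $v_k/v_i\le1+O(\sqrt{\xi+2^{-n}})$.

Now let $y$ be the output after $i$ misreports. Applying (3) to that profile gives $\sum_{k\ne i}(u_k\cdot x_k)/(u_k\cdot y_k)\le n+\xi$. Add this to (3) and use $t+1/t\ge2$ for each $k\ne i$. The result is $u_i\cdot y_i\le(2+2\xi)v_i$.

It remains to achieve (3) with $\xi=2^{-n}$. The ellipsoid method finds an allocation with objective within $\xi'$ of optimal, in time polynomial in the input size and $\log(1/\xi')$ (see Hosseini and Vazirani 2022). Let $t_k$ be the ratio of $k$'s utility to her Nash utility. Then $\sum_kt_k\le n$, so $\sum_k(t_k-1-\log t_k)\le\xi'$. All summands are nonnegative, so $t_k\ge1-O(\sqrt{\xi'})$. This gives (3) for a suitable $\xi'=2^{-O(n)}$.

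Finally, maximize total utility subject to lowering no agent's utility. This linear program returns a PO allocation and preserves (3). ∎

### A.2. Proof of Lemma 1

A PO allocation maximizes $\sum_i\lambda_iv_i$ for some strictly positive $\lambda$ (see Tröbst and Vazirani 2024, Lemma 6). Linear programming duality gives $p$ and $q$ satisfying (1).

Shift $p$ and $q$ in opposite directions so that a blank has price 0. Then (1) for that blank gives $q\ge0$. A holder of the blank has $q_i=0$, so (1) for her gives $p\ge0$. Given $x$, these conditions together with $\lambda_i\ge1$ form a linear program.

(P1) is immediate from (1). If $i$ holds $j$, then $p_k-p_j\ge\lambda_i(u_{ik}-u_{ij})$. This proves the claim about identical goods and the strict part of (P2). For the rest of (P2), put $t=u_{ij}/u_{ik}\le1$. Then $tp_k\ge\lambda_iu_{ij}-tq_i\ge p_j$. ∎

### A.3. Proof of Theorem 1

We may assume $\eta\le1/4$, since otherwise the bound is negative. Note that $U\ge\sqrt n/3>28$. By PO an isolated agent holds her own good entirely, so we ignore her.

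Call a home a *0-home* if $b_j=1$ and a *1-home* if $b_j=0$. There are at least $N-6$ of each kind, and at most one home is of neither kind. We also consider *perturbed* markets, in which one agent of side 0 multiplies her values for homes by $1-\delta$, for a small $\delta>0$.

**Step 1: utilities determine prize holdings.** Let $z$ be the amount of prizes held by side 0, and let $W$ be its total utility. In perturbed and unperturbed markets,
$$N-7+Uz\le W\le N+Uz.\tag{4}$$
The upper bound is clear. By PO, it cannot happen that side 0 holds a 1-home while side 1 holds a 0-home. So side 0 holds either all the 0-homes or no 1-home. In both cases it holds at least $N-6$ units of 0-homes. The perturbation costs at most 1, which proves (4).

In the unperturbed market, symmetry gives all agents of side 0 a common utility. Write it as $1+\eta g(s)$. By (4), $g\le z<g+1/4$. This utility is at most $1+4\eta\le2$. Hence, in all sufficiently near profiles, each agent of side 0 has utility within $\eta/8$ of it, because $2J<\eta/8$.

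**Step 2: a critical parameter exists.** Call $s\in[N-6,N-2]$ *critical for side 0* if $g(s)\ge3/8$ and either $s=N-6$ or $g(s)\le5/8$.

Suppose no $s$ is critical. Then the sets $\{g<3/8\}$ and $\{g>5/8\}$ partition the interval. Both are relatively open by Step 1, and the first contains $N-6$. By connectedness $g(N-2)<3/8$, so side 0 holds less than one prize at $s=N-2$.

The same argument applies to side 1 on $[N-2,N+2]$. There are four prizes, so one side has a critical parameter. The two cases are mirror images, and we assume it is side 0.

**Step 3: the perturbation.** Fix a critical $s$, and perturb agent $i$ by a sufficiently small $\delta$. Every agent of side 0 still has utility above 1, and therefore holds a prize.

If $s>N-6$, then (4) gives $z<5/8+1/8+1/4=1$. If $s=N-6$, then $z\le4$. In both cases $z+\lceil s\rceil<N-1$. So side 0 holds more than one unit of 1-homes, and some agent $k\ne i$ of side 0 holds a 1-home.

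Suppose $i$ holds a home $j$ with $b_j>0$. Let her give a small amount $t$ of it to $k$, in return for $tb_j/U$ of a prize and $t(1-b_j/U)$ of a 1-home. Then $k$ is indifferent and $i$ gains, contrary to PO.

So $i$ holds only 1-homes and prizes, with more than $1/U$ of the latter. Her bundle is worth at least $2-1/U$ to side 1.

**Step 4: the two ratios.** The agents of side 1 have utility at most $1+4U/N=1+4\eta$. This bounds the envy ratio.

Now let $i$'s true vector be that of side 1. If she reports it, there are $N+1$ identical agents, and symmetry bounds her utility by $1+4\eta$. By reporting the perturbed vector she obtains at least $2-1/U$. Both ratios are therefore at least
$$\frac{2-1/U}{1+4\eta}\ge2-\frac1U-8\eta\ge2-160J-\frac{11}{\sqrt n}.\qquad∎$$

### A.4. Proof of Lemma 2

A resident values every good other than the prizes of $e$ at most 1. So $N-1$ residents have average utility at most $1+2f\rho U/(N-1)\le1+3\eta$. This proves (1). Some resident thus has utility at most 2 and values each prize at least $U$. Now $C$-EF gives the first claim of (2).

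A resident of weight $\Lambda_e$ must therefore hold a good worth at most 1 to her. So her $q_i$ is at most $\Lambda_e$, and each prize has price at least $\Lambda_e(U-1)$. This gives the lower bound in (3).

By (P1), prizes are held only by agents who value them. Apart from residents, these are $2BU$ anchors, fewer than $8mn_1$ relay agents and fewer than $2m$ guards. They number at most $3BU$, and so they hold at most $6CB=f/2$ units. This completes (2). It follows that residents hold both kinds of prize, so $\pi_{e,\sigma}\le\rho\Lambda_e$. This completes (3).

At most $2N+3BU\le3N$ agents value $F_{e,\sigma}$. One of them holds at least $f/(3N)=\eta/(3U)$ units of it, and $C$-EF gives (4).

For (5), let $e\ne e'$. The guard of $(e,e')$ has utility at least $\gamma$, of which at most $8C/K<\gamma$ comes from $F_{e',0}$. So she holds $F_{e,0}$. By (2) she also holds a worthless good, so her $q_i$ is 0 and her weight is $\pi_{e,0}$. Inequality (1) of Lemma 1 then gives $\pi_{e',0}\ge4\pi_{e,0}/K$, and part (3) finishes the proof. ∎

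### A.5. Proof of Lemma 3

Some anchor in $A_{e,\sigma}$ holds at most $32mn_1/(BU)=\gamma/(2V)$ units of relay goods. These give her utility at most $\gamma/2$. By Lemma 2(4) she holds $F_{e,\sigma}$, and by Lemma 2(2) she holds a worthless good.

So her $q_i$ is 0 and her weight is $\pi_{e,\sigma}$. Inequality (1) gives the lower bound on prices. If any anchor in the group holds the relay good, (P2) gives the reverse bound.

The anchor chosen above has utility at most $2C+1\le3C$. For $\sigma=0$, she values all stage goods with source $e$ at $V$. By $C$-EF, nobody holds more than $3C^2/V=1/4$ unit of them. ∎

### A.6. Proof of Lemma 4

Write $\Lambda=\Lambda_e$ and $p_t=p(G_t)$. By Lemma 3, $p_t\ge V\Lambda/2$, and both fillers have positive price. Each filler has more copies than the relay has agents, so its anchors hold some of it. The filler prices are therefore
$$\varphi^+=c\,\pi_{e,\sigma},\qquad\varphi^-=c\,\theta\,\pi_{e,1-\sigma}.$$
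Both are at most $2c\Lambda$. Let $\varphi_t$ be the price of $I_t$.

**Every member of $P_t$ holds $I_t$.** By Lemma 2(4), her utility is at least $\gamma/H=2a$. So she holds $G_{t-1}$, $G_t$ or $F_{e,0}$. In the first two cases her weight satisfies $\lambda\ge(V\Lambda/2)/(3V)=\Lambda/6$. In the third case $\lambda\ge H\Lambda/2$.

These goods fill less than her whole unit. If she held a worthless good, (P1) and (1) would give $\varphi_t\ge a\Lambda/6>2c\Lambda$. So she holds $I_t$. Subtracting her equality for $I_t$ from her other constraints in (1) gives
$$\lambda V\le p_{t-1}-\varphi_t,\qquad\lambda r_tV\le p_t-\varphi_t.\tag{5}$$
Each is an equality if she holds the corresponding stage good.

**The relay is off.** The good $G_t$ has twice as many copies as there are agents in $P_{t+1}$, or in the team when $t=2T$. So it is held by an anchor or, for $t\ge1$, by a member of $P_t$. By Lemma 3 and (5), $p_0\le2V\Lambda$ and
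$$p_t\le\max\{2V\Lambda,\ \varphi_t+r_t(p_{t-1}-\varphi_t)\}.$$

Let $t$ be odd, with $p_{t-1}\le2V\Lambda$. Then $p_t\le4V\Lambda-\varphi^-$. Since $\varphi^+\le\varphi^-$, it follows that $p_{t+1}\le2V\Lambda$. Induction gives the claim.

**The relay is on.** Some member of $P_t$ holds $G_{t-1}$ or $F_{e,0}$. Otherwise the average utility in $P_t$ would be at most $a+4V/D<2a$. For this member, $\lambda V\ge\min\{p_{t-1}-\varphi_t,\ HV\Lambda/2\}$. By (5),
$$p_t\ge\min\{\varphi_t+r_t(p_{t-1}-\varphi_t),\ r_tHV\Lambda/2\}.$$
Applying this for odd $t$ and then for $t+1$ gives
$$p_{t+1}\ge\min\{p_{t-1}+(\varphi^+-\varphi^-)/2,\ HV\Lambda/4\}.$$

Here $\varphi^+-\varphi^-\ge\eta c\theta\pi_{e,1-\sigma}\ge\eta c\Lambda/4$. Since $T\eta c/8=HV/4$, the claim follows after $T$ pairs of stages. ∎

### A.7. Proof of Lemma 5

(1) If the team values no home, apply (P1). Otherwise let $e'$ be the source of the relay that is off. By (P2) and Lemmas 4 and 2(5), the home has price at most
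$$\frac{2V\Lambda_{e'}}{LV}\le\frac{2K\Lambda_e}{L}<\frac{\eta\Lambda_e}{4}.$$

(2) By $C$-EF, every raider in the team has utility at least $1/(4C)$. If she holds no end good that she values, she therefore holds at least $1/(4C)$ units of homes that she values.

Suppose instead that she holds such an end good, with source $e'$. By Lemma 4, her weight is at least $H\Lambda_{e'}/(4L)>2\Lambda_e$. The homes held by the resident in the hypothesis have price at most $\Lambda_e$, and the raider values them at $1/2$ or more. So (1) forces her $q_i$ to be positive, and by (P1) she holds no worthless good. By Lemma 3, end goods fill at most half of her unit. The rest consists of homes that she values.

The team therefore holds at least $U/(4C)=2f+8$ units of such homes. ∎

### A.8. Proof of Lemma 6

Part (1) is (P2), applied to the prize that attains the minimum in $\mu$.

In (2), the resident has $q_i=0$, and she holds a prize because $v_i>1$. So $\lambda_i=\mu$, and inequality (1) applies.

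In (3), let $z$ be her amount of prizes. Then $1<\rho Uz+2\eta$. To the resident of side 1, her bundle is worth at least
$$1+(U-1)z\ge1+\frac{(1-\eta)(1-2\eta)}{1+\eta}\ge2-4\eta.\qquad∎$$

### A.9. Proof of Lemma 7

(1) We first show that the residents of side $\sigma$ miss at most $2U$ units of their own private homes. Their side's raiders hold at most $U$ units.

If part of $h_i$ is held by any other agent except $i$, then $p(h_i)=0$, so $q_i\ge\lambda_i$. Such a resident holds only goods worth at least 1 to her, namely $h_i$, prizes and her side's spares. These residents together miss at most $2f+2\le U$ units.

If side $\sigma$ holds $z$ units of prizes, its total utility is thus at least $N-2U+Uz$. Hence $Uz\le E_\sigma+2U$, and so $z\le f/4+3<f/2$. This argument also applies to the perturbed market below.

(2) Suppose the claim fails. Then $E_0\ge E^*$, and either $s=-1$ or $E_0=E^*$.

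**The perturbation.** Let $Q$ be the set of residents of side 0 with $\tau_i=\frac12$. Lemma 2(2) gives $v_i\le1+4\rho<6$. So $E_0\le5|Q|+1$, and $|Q|\ge4U$.

Fix $i\in Q$. Raise $\tau_i$ to $\frac12+\delta$, and raise her value for the spares of side 1 to $\eta+\delta$. By continuity we can choose $\delta\in(0,\eta)$ so that two things hold in the perturbed market:

- every resident $k$ of side 0 with $\tau_k>0$ has $v_k>1$;
- if $s>-1$, then $E_0\le E^*+1$.

From here on we work with the mechanism's allocation in this market.

**Team 0 is active and team 1 is idle.** For $s=-1$ this holds by definition. For $s>-1$, part (1) and Lemma 2(2) show that a resident of side 1 holds $F_0$. By (P2), $\pi_1\ge\rho\pi_0$. So the relay serving team 0 is on, and the other relay is off.

**Resident $i$ holds neither $h_i$ nor a spare of side 0.** Side 0 misses at most $2U$ units of private homes. So some member of $Q$ holds at least half of hers, and Lemma 5(2) applies. After discounting $h_i$ and the two spares, team 0 holds at least $2f+5$ units of homes $h_k$ with $k\ne i$ and $\tau_k>0$.

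There are only $2f+4$ prizes and spares. So the owner $k$ of one of these raided homes holds a worthless good. By Lemma 6(2), $p(h_k)\ge\mu$.

A raider holding $h_k$ strictly prefers $h_i$ and the spares of side 0. By (P2), these goods cost more than $\mu$. By Lemma 6(1), $i$ holds none of them.

**Resident $i$ holds no worthless good.** Otherwise, by Lemma 6(2), the spares of side 1 cost at least $(\eta+\delta)\mu$. Then no other resident of side 0 holds them, by Lemma 6(1). Nor does team 1, by Lemma 5(1), or any agent to whom they are worthless.

Suppose a resident $k$ of side 1 holds one. By (P2), $h_k$ costs at least as much. Part of $h_k$ is held by another agent, who by (P1) belongs to team 1. This contradicts Lemma 5(1). So $i$ alone holds both spares, which is impossible.

Thus $i$ holds only prizes and spares of side 1. Lemma 6(3), Lemma 2(1) and inequality (2) now contradict $(2-\epsilon)$-envy-freeness. ∎

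### A.10. Proof of Theorem 2

Let $n_0$ be the size of the market in Section 5. For larger $n$, add isolated pairs. Consider the following map on triples $(s_0,s_1,\tau)\in[-1,0]\times[0,1]\times[0,\frac12]^{2N}$.

- Replace $s_0$ by the point of $[-1,0]$ nearest to $s_0+E^*-E_0(s_0,\tau)$.
- Replace $s_1$ by the point of $[0,1]$ nearest to $s_1-E^*+E_1(s_1,\tau)$.
- For each resident $i$ of side $\sigma$, replace $\tau_i$ by $\psi_i(s_\sigma,\tau)$.

The map is continuous, so Brouwer's theorem gives a fixed point.

At this point, $E_0(s_0,\tau)>E^*$ would force $s_0=-1$. Lemma 7(2) excludes this, and it also excludes $E_0(s_0,\tau)=E^*$. Hence $E_0(s_0,\tau)<E^*$, which forces $s_0=0$. The mirror image of the lemma gives $E_1(s_1,\tau)<E^*$ and $s_1=0$.

Both inequalities now concern the same market $(0,\tau)$. By Lemma 7(1), each side holds less than $f/2$ units of prizes. By Lemma 2(2), all other agents hold at most $f/2$. But there are $2f$ prizes, a contradiction. ∎

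### A.11. Proof of Lemma 8

If a resident of side 1 holds $F_0$, then (P2) gives $R_e\ge\rho$, as required. Suppose none does. By Lemma 2(2), side 0 then holds at least $f/2$ units of prizes. We show that $x$ is exposed. Call a good *poor* if it is neither $M_0$ nor a prize of the cell.

**Side 0 holds at least $N-4U$ units of $M_0$.** This is clear if no resident of side 0 holds a poor good. Otherwise $p(M_0)>0$ by (P2). Then $M_0$ is held only by residents and by at most $2U$ raiders. It suffices to show that side 1 holds at most $2U$ units of it.

If side 1 holds any $M_0$, then $p(M_1)>p(M_0)>0$ by (P2). Again by (P2), side 0 holds no $M_1$. So the residents of side 1 hold at least $N+2-2U$ units of $M_1$, and hence at most $2U$ units of $M_0$.

**Every resident of side 0 has utility above 1.** Their average utility is at least
$$\frac{1-4\eta/f}{1+\delta}+\frac\eta2\ge1+\frac\eta4.$$
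They are twins, and $\zeta\le\eta/5$. This proves the claim. In particular, each of them holds a prize.

**The special resident $i$ of side 0 holds no $M_0$.** Some resident holds at least half a unit of $M_0$. By Lemma 5(2), the active team holds at least $2f+8$ units of it. So side 0 holds at least six units of poor goods.

Some ordinary resident $k$ therefore holds a poor good $Y$ as well as a prize $X$. Let $y$ be the unit mixture of $X$ and $Y$ that is worth exactly 1 to $k$. It is worth at least 1 to $i$. By (1),
$$\frac{\lambda_i}{1+\delta}-q_i<\lambda_i-q_i\le p\cdot y=\lambda_k-q_k\le p(M_0).$$
So $i$ does not hold $M_0$.

**Resident $i$ holds no worthless good.** Otherwise $p(M_1)\ge(1+\delta)\eta\mu$ by Lemma 6(2). By Lemmas 6(1) and 5(1), neither the ordinary residents of side 0 nor the raiders of side 1 hold $M_1$. By (P1), this leaves only $N+1$ agents to hold its $N+2$ units, which is impossible.

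Thus $i$ holds only prizes and $M_1$. By Lemma 6(3), $x$ is exposed. ∎

### A.12. Proof of Theorem 3

The market of Section 6 can be built in polynomial time. Let $x$ be PO, $C$-EF, $\zeta$-symmetric and not exposed. Compute prices by Lemma 1 and read off the node values. We check the gates using Lemma 8.

*PURIFY.* An output wired with parameter $\theta$ has value 1 if $R_e\ge\rho\theta$, and value 0 if $R_e\le\theta$. So both outputs copy an input in $\{0,1\}$. For any input, the first output is 1 if $R_e\ge1$, and the second is 0 if $R_e\le1$.

*NOR.* If both inputs are 0, the team of side 0 is active and both teams of side 1 are idle. So the output is 1. If some input is 1, the team of side 0 is idle and a team of side 1 is active. So the output is 0.

The node values therefore solve the Pure-Circuit instance.

For part (1), take $C=2$. By Lemma 2(1) and inequality (2), a $(2-\epsilon)$-EF allocation is not exposed. This proves hardness.

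For membership, finding an exactly envy-free PO allocation is in PPAD (Caragiannis, Hansen and Rathi 2023; see also Tröbst and Vazirani 2024). In such an allocation, twins satisfy
$$v_k\le(1+2^{-n})\,u_i\cdot x_k\le(1+\zeta)v_i.$$
So it solves our problem.

For part (2), run the mechanism on the market. It suffices to show that the output is not exposed. Suppose it is exposed through a special resident $i$. Let her true vector be that of the ordinary residents on the other side of her cell.

If she reports truthfully, $N$ agents have this vector. Their average utility is at most $1+2\rho\eta\le1+3\eta$, so hers is at most $(1+\zeta)(1+3\eta)$. By reporting the special resident's vector, she obtains at least $2-4\eta$. Her gain is a factor of at least
$$\frac{2-10\eta}{1+\zeta}>2-11\eta>2-\epsilon,$$
contrary to $(2-\epsilon)$-incentive compatibility. ∎
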